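# Optimal Rates of Normal Approximation for Average Treatment Effects With Mixed Categorical and Continuous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Racine and Wooldridge (2004) showed that a kernel estimator of the average treatment effect is, after a bias term is subtracted, asymptotically normal with the efficient variance. We determine how fast any estimator can approach this limit, and how closely any test can attain the size and power that it predicts. Let the propensity score and the outcome regressions have known Hölder smoothness $\alpha$ and $\beta$ in $q$ continuous covariates, with $\alpha+\beta>q/2$ and $\alpha\ge\min\{q/2,\ \beta/2-q/4\}$. We assume overlap, a covariate density bounded above and below on a cube, bounded conditional sixth moments, and smooth conditional variances bounded away from zero. With a fixed number of categorical cells, both errors have minimax order

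$$n^{-\min\left\{\frac12,\ \frac{2\beta}{2\beta+q},\ \frac{2\alpha+2\beta-q}{2\alpha+2\beta+2q}\right\}}.$$

In this range the classical rate $n^{-1/2}$ is therefore attainable if and only if $\alpha+\beta\ge2q$ and $\beta\ge q/2$. A new estimator and its Wald test attain the optimal rate without a bias term in the centering. The general theorem lets the number of cells grow, even beyond the sample size when the categorical covariates have known, decaying relevance and no retained cell is too rare.

**Key words and phrases:** Average Treatment Effect, Discrete Covariates, Berry–Esseen Bound, Size and Power, Minimax Lower Bound.

## 1 Introduction

Evaluations of medical procedures and labor market programs usually end with a confidence interval for an average treatment effect, or with a test that the effect is zero. Both rest on a normal approximation. Without randomization, that approximation must survive a nonparametric adjustment for covariates, many of them categorical. It is therefore useful to know how accurate it can be.

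Li, Racine and Wooldridge (2004), henceforth LRW, weight outcomes by a kernel estimate of the propensity score that smooths both types of covariate. Their Theorem 2.1 states that their estimator, centered at the true effect plus a bias term, is asymptotically normal with variance equal to the efficiency bound of Hahn (1998). It assumes a fixed set of cells and a propensity score with $\nu\ge\max\{2,q-1\}$ derivatives. It gives no rate of convergence. Since smoothing the categorical covariates does not change the limiting variance, it also cannot express the gain in size and power over cell splitting that LRW found by simulation.

Later work has identified when the efficient limit can be reached. Liu et al. (2017), building on Robins et al. (2008), reach it when $\alpha+\beta>q/2$, and Robins et al. (2009) show that root-$n$ estimation fails when $\alpha+\beta<q/2$. Zeng et al. (2024) give rates of estimation with many cells. Refinements of the mean squared error are studied by Ichimura and Linton (2005) and Mou et al. (2022) for treatment effects, by Cytrynbaum (2026) for experimental designs, and by Golubev and Härdle (2000) and Dalalyan et al. (2006) for other semiparametric models.

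Less is known about the distribution itself. Chernozhukov et al. (2023) bound the error of normal approximation for debiased machine learning in terms of the errors of the nuisance estimators. Newey and Robins (2018) seek the smallest remainder in the linear expansion. When $\alpha=\beta$, their benchmark for the normalized remainder is $n^{-(4\alpha-q)/(8\alpha+2q)}$, which never reaches $n^{-1/2}$. The closest work to our upper bound is that of Robinson (1995) and Nishiyama and Robinson (2000) on kernel averaged derivatives. There, as here, the bias affects the distribution linearly, while the quadratic term acts through its variance. Minimax coverage errors were studied in other problems by Hall and Jing (1995) and Calonico et al. (2022). We know of no lower bound of our type, over all estimators or all tests, for treatment effects under smoothness conditions.

In this paper we replace the limit theorem of LRW by a Berry–Esseen bound and prove that no estimator improves its order. We prove the same for the size and power of tests. When $\alpha=\beta>q/4$ and the cells are fixed, the optimal error is $n^{-(4\alpha-q)/(4\alpha+2q)}$ for $\alpha<q$, and $n^{-1/2}$ for $\alpha\ge q$. Thus classical accuracy needs four times the smoothness that efficiency needs. We also show that tests which leave cell effects unrestricted have an error of order at least $\bar J/(n+\bar J)$, where $\bar J$ is the total number of cells.

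These results have limits. Our estimator differs from that of LRW, and it is tuned using known smoothness and relevance, not by cross-validation. We assume a cubic support, sixth moments, and smooth outcome regressions and variances. With fixed cells, we do not determine the optimal rate when $\alpha<\min\{q/2,\beta/2-q/4\}$, a case that the smoothness condition of LRW excludes. We report no simulations.

Section 2 presents the model, the estimator and the theorems. Section 3 works out special cases. Appendix A proves the main results and Appendix B contains the supporting lemmas.

## 2 The Model

We observe independent copies $(y_i,t_i,x_i)$, $i=1,\dots,n$, of $(y,t,x)$, where $t\in\{0,1\}$ is the treatment and $y=y(t)$ is the realized outcome. The covariates are $x=(x^c,x^d)$. Here $x^c\in[0,1]^q$ with $q\ge1$, and $x^d$ has $r$ components, of which the $j$th takes $c_j$ values.

Assumption **(A1)**: Given $x$, the treatment is independent of $(y(0),y(1))$.

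For $a\in\{0,1\}$ define

$$T_a=\mathbf 1(t=a),\quad \mu_a(x)=E(T_a|x),\quad g_a(x)=E(y|x,t=a),\quad \sigma_a^2(x)=\operatorname{var}(y|x,t=a).$$

The propensity score is $\mu=\mu_1$. With $\tau(x)=g_1(x)-g_0(x)$, the average treatment effect and its efficiency bound are

$$\tau=E\,\tau(x),\qquad V=V_1+V_2=\operatorname{var}\tau(x)+E\left\{\frac{\sigma_1^2(x)}{\mu_1(x)}+\frac{\sigma_0^2(x)}{\mu_0(x)}\right\}.$$

Fix constants $\alpha,\beta,\epsilon>0$, $q'\ge0$ and $B\ge300$. Give the $j$th categorical covariate a known relevance weight $\omega_j\in[0,1]$. We write $g\in\mathcal G_\nu$ if the following two conditions hold.

- For each $x^d$, the derivatives of $g(\cdot,x^d)$ of orders $0,\dots,\lceil\nu\rceil-1$ are bounded by $B$. Those of the highest order are Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $B$.
- For $x^d\ne z^d$, we have $|g(x^c,x^d)-g(x^c,z^d)|\le2B\max\{\omega_j^\nu:x_j^d\ne z_j^d\}$.

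A weight of one places no restriction on a covariate, and a weight of zero makes it irrelevant. An *$h$-cell* is a set of values of $x^d$ obtained by fixing all components with $\omega_j\ge h$. There are $J(h)=\prod_{j:\omega_j\ge h}c_j$ such cells. The numbers $r$, $c_j$, $\omega_j$ may change with $n$.

We will suppose that $J(h)$ is of order $Jh^{-q'}$ for some $J=J_n\ge1$. Put $\bar q=q+q'$ and define the bandwidth

$$h_n=\min\left\{\Big(\frac{J}{\sqrt n}\Big)^{1/\bar q},\ \Big(\frac Jn\Big)^{1/(2\beta+\bar q)},\ \Big(\frac{J}{n^{3/2}}\Big)^{1/(\alpha+\beta+\bar q)}\right\}.$$

The rate in all our theorems is

$$\rho_n=\frac{J}{nh_n^{\bar q}}=\max\left\{\frac1{\sqrt n},\ \Big(\frac Jn\Big)^{\frac{2\beta}{2\beta+\bar q}},\ \sqrt n\Big(\frac J{n^{3/2}}\Big)^{\frac{\alpha+\beta}{\alpha+\beta+\bar q}}\right\}.\tag{2.1}$$

By construction,

$$\max\{n^{-1/2},\ h_n^{2\beta},\ \sqrt n\,h_n^{\alpha+\beta}\}=\rho_n.\tag{2.2}$$

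Assumption **(A2)**:

(i) The density of $x^c$ given $x^d$ lies between $1/B$ and $B$. Each $h_n$-cell has probability zero or at least $n^{-\epsilon/2}/J(h_n)$.

(ii) $\mu_a\ge1/B$, $\sigma_a^2\ge1/B$ and $E(y^6|x,t)\le B$.

(iii) $\mu\in\mathcal G_\alpha$, $g_a\in\mathcal G_\beta$ and $\sigma_a^2\in\mathcal G_{\min(\alpha,\beta)}$.

Assumption **(A3)**:

(i) $B^{-1}Jh^{-q'}\le J(h)\le BJh^{-q'}$ for $1/n\le h\le1$.

(ii) $\rho_n\le n^{-\epsilon}$ for all large $n$.

(iii) $h_n^{2\alpha}=O(\rho_n)$.

Let $\mathcal P_n$ be the set of laws satisfying (A1) and (A2). Throughout, $c$ and $C$ are positive constants that do not depend on $n$, on $P\in\mathcal P_n$, or on the procedure considered.

**Remark 2.1** The covariate density need not be smooth. The smoothness of $\sigma_a^2$ is automatic, after enlarging $B$, for homoskedastic or binary outcomes. Condition (A3)(iii) always holds if $\alpha\ge\beta$. If $J$ is fixed and $q'=0$, then (A3)(ii) holds for some $\epsilon$ exactly when $\alpha+\beta>q/2$, and (A3)(iii) holds exactly when $\alpha\ge\min\{q/2,\beta/2-q/4\}$.

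### 2.1 Nonparametric Estimation of the Effect and Its Variance

Put $h=h_n$ and divide $[0,1]^q$ into $\lceil1/h\rceil^q$ equal cubes. A *bin* $Q$ is the product of one cube and one $h$-cell. In the notation of LRW, the discrete smoothing parameter is $\lambda_j=0$ when $\omega_j\ge h$ and $\lambda_j=1$ otherwise. The number $k$ of bins is of order $n\rho_n$. Let $N_Q$ be the number of observations in $Q$.

Fix an integer $\ell\ge\lceil\max(\alpha,\beta)\rceil-1$. Within a bin, rescale the cube to $[0,1]^q$. Let $b=b(x)$ list the monomials of degree at most $\ell$ in the rescaled coordinates, divided by the square root of their number, so that $|b|\le1$. Let $W$ list the products of $T_ay^j$, for $a\in\{0,1\}$ and $j\in\{0,1,2\}$, with all monomials of degree at most $4\ell$. Put $\mathbf m_Q=E(W|Q)$. The quantities

$$\bar b=E(b|Q),\qquad S_a=E(T_abb'|Q),\qquad v_a=E(T_aby|Q)$$

are linear functions of $\mathbf m_Q$.

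We approximate $S_a^{-1}$ by

$$\Pi_a=\sum_{l=0}^{L-1}(I-S_a)^l,\qquad L=\lceil(\log n)^2\rceil.$$

The corresponding doubly robust score is

$$\psi_L=\sum_{a=0}^1(2a-1)\left\{b'\Pi_av_a+T_a\,(b'\Pi_a\bar b)\,(y-b'\Pi_av_a)\right\}.\tag{2.3}$$

Define

$$F_1(\mathbf m_Q)=\bar b'(\Pi_1v_1-\Pi_0v_0),\qquad F_2(\mathbf m_Q)=E(\psi_L^2|Q).$$

Expanding the square shows that $F_2$, like $F_1$, is a known polynomial in $\mathbf m_Q$ of degree at most $4L+1$.

Any such polynomial $F$ has an unbiased estimator $\hat F_Q$. It replaces each monomial $m_{j_1}\cdots m_{j_l}$ by the average of $W_{i_1j_1}\cdots W_{i_lj_l}$ over distinct observations $i_1,\dots,i_l$ in $Q$. We set $\hat F_Q=0$ if $N_Q<4L+1$. Our estimators are

$$\hat\tau=\sum_Q\frac{N_Q}n\hat F_{1,Q},\qquad \hat M=\sum_Q\frac{N_Q}n\hat F_{2,Q},\qquad \hat V=\max\{\hat M-\hat\tau^2,0\}.\tag{2.4}$$

Estimating a polynomial expansion of an inverse Gram matrix by U-statistics is an idea of Robins et al. (2008), also used by Liu et al. (2017) and Kong and Valiant (2018). We apply it separately in each bin, without sample splitting. The bins are then conditionally independent, which is what the distribution theory needs.

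### 2.2 The Distribution of $\hat\tau$

For any estimator $\tilde\tau$, define its worst distance from the efficient normal law by

$$\mathcal K_n(\tilde\tau)=\sup_{P\in\mathcal P_n}\sup_{u\in\mathbb R}\left|P\left\{\sqrt n(\tilde\tau-\tau)\le u\sqrt V\right\}-\Phi(u)\right|.$$

**Theorem 2.1** *Assume (A1)–(A3). For all large $n$:*

*(i) $\mathcal K_n(\hat\tau)\le C\rho_n$;*

*(ii) every estimator $\tilde\tau$, randomized or not, satisfies $\mathcal K_n(\tilde\tau)\ge c\rho_n$.*

In particular, $\sqrt n(\hat\tau-\tau)/\sqrt{V_1+V_2}$ converges to $N(0,1)$ uniformly over $\mathcal P_n$, with no bias term.

The three terms of (2.1) have different sources. The first is due to skewness. The second is the cost of learning the outcome regression. The third balances the normalized bias $\sqrt n\,h^{\alpha+\beta}$ against the additional variance $k/n$. The normalized estimator has a nonlinear term of size up to $\sqrt{k/n}$, but we show that this term changes its distribution by only $O(k/n+n^{-1/2})$.

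### 2.3 Testing for No Effect

Fix a level $\gamma\in(0,1/2]$ and put $z_\gamma=\Phi^{-1}(1-\gamma)$. The limit theory promises a test of $\tau=0$ against $\tau>0$ with size $\gamma$ and power $\Phi(\sqrt n\tau/\sqrt V-z_\gamma)$. For a test $\chi$ with values in $[0,1]$, define the larger of its size distortion and its power loss by

$$\mathcal R_n(\chi)=\max\left\{0,\ \sup_{P\in\mathcal P_n:\,\tau=0}(E_P\chi-\gamma),\ \sup_{P\in\mathcal P_n:\,\tau>0}\Big[\Phi\Big(\frac{\sqrt n\tau}{\sqrt V}-z_\gamma\Big)-E_P\chi\Big]\right\}.$$

A test is not penalized for doing better than promised.

**Theorem 2.2** *Assume (A1)–(A3), and let $n$ be large.*

*(i) For each fixed $z\in\mathbb R$, with $C$ depending on $z$,*

$$\sup_{P\in\mathcal P_n}\sup_{\tau_0\in\mathbb R}\left|P\left\{\sqrt n(\hat\tau-\tau_0)>z\hat V^{1/2}\right\}-\Phi\Big(\frac{\sqrt n(\tau-\tau_0)}{\sqrt V}-z\Big)\right|\le C\rho_n.$$

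*Hence the Wald test has $\mathcal R_n\le C\rho_n$, and one- and two-sided Wald intervals have coverage error $O(\rho_n)$.*

*(ii) Every test satisfies $\mathcal R_n(\chi)\ge c\rho_n$, with $c$ depending on $\gamma$.*

Part (ii) covers bootstrap tests, bias-corrected tests, and tests with data-driven bandwidths. Its proof uses only laws with a known uniform covariate distribution, constant variances and a constant treatment effect.

Call a test *cell invariant* if adding any function of $x^d$ to all outcomes leaves it unchanged. Tests based only on within-cell contrasts of outcomes have this property. Let $\bar J=\prod_{j=1}^rc_j$ be the total number of cells.

**Proposition 2.3** *There is $c>0$, depending only on $\gamma$, such that every cell-invariant test satisfies $\mathcal R_n(\chi)\ge c\bar J/(n+\bar J)$, whatever the relevance weights.*

Under (A1)–(A3), smoothing across cells therefore improves on every cell-invariant test by an unbounded factor whenever $\bar J/(n\rho_n)\to\infty$.

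## 3 Special Cases

**A fixed set of cells.** Under the conditions in Remark 2.1, (2.1) gives the rate in the abstract. The assumptions of LRW give $\alpha>q/2$, so our bounds match for their propensity smoothness and every $\beta>0$. For example, let $\alpha=\beta=2$. The optimal error is $n^{-1/2}$ when $q\le2$, but $n^{-5/14}$ when $q=3$.

**Many relevant cells.** Let $\omega_j\in\{0,1\}$, let the relevant covariates form $J$ cells, and let $\alpha=\beta$. If $J\le n^{1-q/(4\alpha)-\epsilon'}$ for some $\epsilon'>0$, then (A3) holds for a suitable $\epsilon$, and

$$\rho_n=\max\left\{n^{-1/2},\ \sqrt n\,(J/n^{3/2})^{2\alpha/(2\alpha+q)}\right\}.$$

Classical accuracy is attainable if and only if $J=O(n^{1/2-q/(2\alpha)})$.

**More cells than observations.** The application in LRW has 18,144 cells and 5,735 patients. To model such a setting, take $r\ge\max(1,q')\log_2n$ binary covariates with $\omega_j=2^{-j/q'}$ for some $q'>0$. Then (A3)(i) holds with $J=1$. If $\alpha=\beta>\bar q/4$, the optimal error is

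$$n^{-\min\{1/2,\ (4\alpha-\bar q)/(4\alpha+2\bar q)\}},$$

however large $r$ is. In contrast, the error of every cell-invariant test stays bounded away from zero.

## A Appendix A

We write $h=h_n$ and $\phi=\Phi'$, and take $n$ large. By (2.2) and (A3), $1/n\le h\le n^{-\epsilon/(2\beta)}$ and $cn\rho_n\le k\le Cn\rho_n\le n$.

Bins of probability zero are empty and are ignored. For the others, $p_Q=P(x\in Q)$ satisfies $cn^{\epsilon/2}\le np_Q\le Cnh^q$. Let $\mathcal E$ be the event that $np_Q/2\le N_Q\le2np_Q$ for all of them. Chernoff's inequality gives $P(\mathcal E^c)\le C/n$.

Let $\tilde\psi$ denote (2.3) with $S_a^{-1}$ in place of $\Pi_a$. For a polynomial $F$ and $x\in Q$, put

$$\psi_F=F(\mathbf m_Q)+DF(\mathbf m_Q)[W-\mathbf m_Q].$$

### Proof of Theorems 2.1(i) and 2.2(i)

Let $M=V+\tau^2$. Lemmas B.1 and B.2(a), with (2.2) and (A3)(iii), give

$$\sqrt n\,|E\psi_{F_1}-\tau|+|E\psi_{F_2}-M|+|\operatorname{var}\psi_{F_1}-V|\le C\rho_n.\tag{A.1}$$

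Fix $z$, and put $\kappa_1=z\tau/\sqrt V$ and $\kappa_2=-z/(2\sqrt V)$. These are bounded because $V\ge4/B$. Consider the polynomial

$$F=F_1+n^{-1/2}(\kappa_1F_1+\kappa_2F_2).$$

By Lemma B.2(a), $E\{(\psi_F-\tilde\psi)^2|Q\}\le C/n$. Hence $\operatorname{var}(\psi_F|Q)\ge c$ by Lemma B.1, and $\operatorname{var}\psi_F=V+O(\rho_n)$.

The map $F\mapsto\hat F_Q$ is linear. By (A.1), the variable

$$Y=\sqrt n(\hat\tau-\tau)+\kappa_1(\hat\tau-\tau)+\kappa_2(\hat M-M)$$

differs from $\sqrt n(\sum_QN_Q\hat F_Q/n-E\psi_F)$ by a constant of size $O(\rho_n)$. Lemma B.3 therefore gives

$$\sup_u|P(Y\le u\sqrt V)-\Phi(u)|\le C\rho_n.\tag{A.2}$$

Taking $z=0$ proves Theorem 2.1(i).

Next, Lemma B.2 and (A.1) imply

$$E\big[\mathbf 1_{\mathcal E}\{(\hat\tau-\tau)^2+(\hat M-M)^2\}\big]\le C(n^{-1}+kn^{-2}+\rho_n^2)\le C\rho_n^2.$$

By Markov's inequality, $(\hat\tau-\tau)^2+(\hat M-M)^2\le\rho_n$ outside an event of probability $C\rho_n$. When this inequality holds, Taylor's theorem gives

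$$\sqrt n(\hat\tau-\tau)-z(\hat V^{1/2}-V^{1/2})=Y+O(\rho_n).$$

So (A.2) also holds with the left side of this display in place of $Y$. Evaluating it at $u=z-\sqrt n(\tau-\tau_0)/\sqrt V$ proves Theorem 2.2(i). ∎

### Proof of Theorem 2.2(ii)

Fix a test $\chi$ and write $e=\mathcal R_n(\chi)$ and $z=z_\gamma$. We obtain one lower bound for each term of (2.2). The correlated random bumps below follow Robins et al. (2009). Bounding estimators through the Neyman–Pearson lemma is classical; see Pfanzagl (1985).

**Step 1: a family of laws.** Let $x$ be uniform, so that the $k$ bins are equally likely. Fix a smooth nonzero function $\Lambda$, supported in the interior of the unit cube, with $0\le\Lambda\le1$. Put $\kappa_0=\int\Lambda^2$. Let $\Lambda_Q$ be its rescaled copy on $Q$, equal to zero off $Q$.

Write $D=2t-1$. For signs $\xi_Q$ and $\eta$, and for $\vartheta\in\{0,1\}$, let

$$\mu(x)=\tfrac12\Big\{1+\delta_\mu\sum_Q\xi_Q\Lambda_Q(x)\Big\},\qquad g_*(x)=\eta\,\delta_g\sum_Q\xi_Q\Lambda_Q(x),$$

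$$y=\vartheta D/\sqrt n+g_*(x)+u,$$

where $u\sim N(0,1)$ is independent of $(x,t)$.

These laws belong to $\mathcal P_n$ when $\delta_\mu\le c_*h^\alpha$ and $\delta_g\le c_*h^\beta$, for a small constant $c_*$. Indeed, the derivative bounds follow by scaling. Changing $x^d$ within an $h$-cell changes nothing, and leaving an $h$-cell requires changing a component with $\omega_j\ge h$. Moreover,

$$\tau=2\vartheta/\sqrt n,\qquad 4\le V\le4+8\delta_\mu^2.$$

Let the $\xi_Q$ be independent uniform signs, and let $E_\eta$ include averaging over them. Define

$$Z=\frac1{\sqrt n}\sum_iD_iy_i,\qquad A=\frac1{\sqrt n}\sum_iD_ig_*(x_i),\qquad U=\Big(x_i,\ D_i,\ y_i-\frac{D_iZ}{\sqrt n}\Big)_{i\le n}.$$

The data are equivalent to $(U,Z)$. Orthogonal projections of the Gaussian error vector are independent. Thus $Z-\vartheta-A$ is standard normal and independent of $(U,A)$, and the law of $(U,A)$ does not depend on $\vartheta$. Also, $U$ is a function of $O=(x_i,D_i,g_*(x_i)+u_i)_{i\le n}$.

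**Step 2: consequences of small error.** Put $\pi_U(s)=\int\chi(U,v)\phi(v-s)\,dv$ and $e'=e+\delta_\mu^2$. Since $2/\sqrt V\ge1-\delta_\mu^2$, the definition of $e$ gives, for both values of $\eta$,

$$E_\eta\pi_U(A)\le\gamma+e,\qquad E_\eta\pi_U(1+A)\ge\Phi(1-z)-e'.\tag{A.3}$$

Apply Lemma B.4 to $\chi(U,\cdot)$ and $A$, and let $\mathcal L\ge0$ be the resulting loss. Its definition, its nonnegativity and (A.3) yield

$$E_\eta\mathcal L\le Ce',\qquad |E_\eta\pi_U(A)-\gamma|\le Ce'.\tag{A.4}$$

The variable $H=\pi_U(0)-\gamma$ depends only on $U$. The same lemma gives

$$H=\{\pi_U(A)-\gamma\}-\phi(z)A+O(\mathcal L+A^2),\tag{A.5}$$

$$|H|\le C\sqrt{\mathcal L}+|A|,\qquad |H+\phi(z)A|\le C(\sqrt{\mathcal L}+A^2).\tag{A.6}$$

**Step 3: the term $h^{2\beta}$.** Take $\delta_\mu=0$ and $\eta=1$. The $D_i$ are then independent uniform signs, so $EA^4\le3\delta_g^4$. By (A.4) and (A.6), $-H/\phi(z)$ predicts $A$ from $O$ with mean squared error at most $C(e+\delta_g^4)$. Lemma B.5(a) therefore gives

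$$\delta_g^2\{\kappa_0-\delta_g^2(1+n/k)\}\le C(e+\delta_g^4).$$

Hence there is $c_0>0$ such that

$$e\ge c\,\delta_g^2\qquad\text{whenever }\delta_g^2\le c_0k/(n+k).\tag{A.7}$$

Since $h^{2\beta}\le\rho_n\le Ck/n$ and $k\le n$, we may take $\delta_g=c'h^\beta$ for a small fixed $c'$. This gives $e\ge ch^{2\beta}$. We keep this value of $\delta_g$.

**Step 4: the term $\sqrt n\,h^{\alpha+\beta}$.** Suppose that this term equals $\rho_n$. Take $\delta_\mu=c''h^\alpha$, with $c''$ small and chosen below. Put

$$\Delta=\kappa_0\sqrt n\,\delta_\mu\delta_g=\kappa_0c'c''\rho_n,\qquad \Omega=e'+\Delta^2+\delta_g^2.$$

Given $\xi$, the summands of $A$ are independent and identically distributed, and their mean does not depend on $\xi$. Thus $E_\eta A=\eta\Delta$ and $E_\eta A^2\le\Delta^2+\delta_g^2$. By (A.4)–(A.6),

$$E_\eta H=-\phi(z)\eta\Delta+O(\Omega),\qquad E_\eta H^2\le C\Omega.$$

Let $\mathsf H^2$ be the squared Hellinger distance between the laws of $O$ under $\eta=1$ and $\eta=-1$. Lemma B.5(b) gives $\mathsf H^2\le C\Delta^2n/k$. By the Cauchy–Schwarz inequality,

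$$|E_1H-E_{-1}H|\le\mathsf H\,(2E_1H^2+2E_{-1}H^2)^{1/2}.$$

Therefore $\Delta\le C\Omega+C\Delta\sqrt{n\Omega/k}$, which implies $\Omega\ge c\min(\Delta,k/n)$.

For small $c''$ the minimum is $\Delta$. Step 3 gives $\delta_g^2\le Ce$, and (A3)(iii) gives $\delta_\mu^2\le C(c'')^2\rho_n$. Hence

$$Ce\ge c\,c''\rho_n-C(c'')^2\rho_n-C\rho_n^2,$$

with constants independent of $c''$. Choosing $c''$ small proves $e\ge c\rho_n$.

**Step 5: the term $n^{-1/2}$.** Let $x$ be uniform, $\mu=1/2$ and $y=D(1-\theta X)$, where $X$ is an independent standard exponential variable. We compare $\theta=1$ with $\theta=(1+n^{-1/2})^{-1}$. Both laws belong to $\mathcal P_n$, since $E(1-\theta X)^6\le265$. They have $\tau=2(1-\theta)$ and $V=4\theta^2$, so $\sqrt n\tau/\sqrt V$ equals $0$ and $1$ respectively.

With $S=\sum_i(1-D_iy_i)$, the likelihood ratio is $(1+n^{-1/2})^ne^{-S/\sqrt n}$. Let $\Psi_n$ be the distribution function of a standardized sum of $n$ standard exponential variables. The Edgeworth expansion (Feller 1971, Chapter XVI) gives, uniformly in $v$,

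$$\Psi_n(v)=\Phi(v)-\frac{(v^2-1)\phi(v)}{3\sqrt n}+O(n^{-1}).$$

The most powerful test of size $\gamma$ rejects when $S\le n+v_0\sqrt n$, where $v_0=-z+(z^2-1)/(3\sqrt n)+O(n^{-1})$. Its power is

$$\Psi_n\big(v_0+1+v_0/\sqrt n\big)=\Phi(1-z)-\frac{(1+z)\phi(1-z)}{3\sqrt n}+O(n^{-1}).$$

The likelihood ratio at its critical value is bounded. By the Neyman–Pearson inequality, a test of size at most $\gamma+e$ exceeds this power by at most $Ce$. But $\chi$ has power at least $\Phi(1-z)-e$. Hence $e\ge cn^{-1/2}$.

Steps 3–5 and (2.2) complete the proof. ∎

### Proof of Theorem 2.1(ii)

Take $\gamma=1/2$ and $\chi=P(\tilde\tau>0\mid\text{data})$. For every $P\in\mathcal P_n$,

$$|E_P\chi-\Phi(\sqrt n\tau/\sqrt V)|\le\mathcal K_n(\tilde\tau).$$

Thus $\mathcal K_n(\tilde\tau)\ge\mathcal R_n(\chi)\ge c\rho_n$. ∎

### Proof of Proposition 2.3

Repeat Steps 1–3 with $\delta_\mu=0$, using the $\bar J$ original cells as bins and their indicators as the $\Lambda_Q$. Then $k=\bar J$ and $\kappa_0=1$.

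These laws need not belong to $\mathcal P_n$. However, a cell-invariant test has the same rejection probability under them as under the corresponding laws with $g_*=0$, which do belong to $\mathcal P_n$. So (A.3) holds. The derivation of (A.7) used neither (A3) nor $k\le n$. Taking $\delta_g^2=c_0\bar J/(n+\bar J)$ proves the claim. ∎

## B Appendix B

Given $x\in Q$, the rescaled continuous coordinates have density at least $B^{-2}$. Together with overlap and $|b|\le1$, this gives, for a constant $\lambda_*>0$,

$$\lambda_*I\le S_a\le I.\tag{B.1}$$

**Lemma B.1** *We have*

$$|E\tilde\psi-\tau|\le Ch^{\alpha+\beta},\qquad |\operatorname{var}\tilde\psi-V|\le C(h^{2\alpha}+h^{2\beta}),\qquad \operatorname{var}(\tilde\psi|Q)\ge2/B.$$

**Proof:** Put $w_a=1/\mu_a$ and $\langle f,g\rangle_a=E(\mu_afg)$. In this inner product,

$$\tilde w_a=b'S_a^{-1}\bar b\qquad\text{and}\qquad\tilde g_a=b'S_a^{-1}v_a$$

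are the projections of $w_a$ and $g_a$ on the functions that are polynomials of degree at most $\ell$ in each bin. By (B.1), $|\tilde w_a|\le C$.

A function in $\mathcal G_\nu$, with $\nu\le\ell+1$, is uniformly within $Ch^\nu$ of this space. To see this, fix one value of $x^d$ in each bin, which costs at most $2Bh^\nu$, and then take a Taylor polynomial. After enlarging $B$, the chain and product rules give $w_a\in\mathcal G_\alpha$ and $\sigma_a^2w_a\in\mathcal G_{\min(\alpha,\beta)}$. Thus $d_a=\tilde w_a-w_a$ and $e_a=\tilde g_a-g_a$ have $L^2$ norms $O(h^\alpha)$ and $O(h^\beta)$.

Write

$$\tilde\psi=\tau(x)+R+\sum_a(2a-1)T_a\tilde w_a(y-g_a),\qquad R=\sum_a(2a-1)e_a(1-T_a\tilde w_a).$$

The last sum in $\tilde\psi$ has mean zero given $(x,t)$. Also, $E(R|x)=-\sum_a(2a-1)\mu_ad_ae_a$ and $ER^2\le Ch^{2\beta}$. This proves the first claim and gives

$$\operatorname{var}\tilde\psi=V_1+O(h^{\alpha+\beta}+h^{2\beta})+\sum_aE(\mu_a\sigma_a^2\tilde w_a^2).$$

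Now

$$E(\mu_a\sigma_a^2\tilde w_a^2)-E(\sigma_a^2w_a)=2\langle\sigma_a^2w_a,d_a\rangle_a+\langle\sigma_a^2d_a,d_a\rangle_a.$$

Since $d_a$ is orthogonal to the polynomial space, the first term is $O(h^{\min(\alpha,\beta)+\alpha})$. The second is $O(h^{2\alpha})$. This proves the second claim.

Finally, $E(\mu_a\tilde w_a|Q)=1$, so $E(\mu_a\tilde w_a^2|Q)\ge1$ by the Cauchy–Schwarz inequality. The last claim follows from $\sigma_a^2\ge1/B$. ∎

**Lemma B.2** *Let $F$ be a linear combination of $F_1$ and $F_2$ with bounded coefficients.*

*(a) We have $E(|\psi_F|^3|Q)\le C$, $E\{(\psi_{F_1}-\tilde\psi)^2|Q\}\le Cn^{-4}$ and $|E\psi_{F_2}-E\tilde\psi^2|\le Cn^{-2}$.*

*(b) Condition on the bin labels of all observations, and suppose that $\mathcal E$ holds. Then*

$$N_Q\hat F_Q=\sum_{i:x_i\in Q}\psi_{F,i}+\sqrt n\,R_Q,$$

*where $R_Q$ depends only on the observations in $Q$ and $ER_Q^2\le C/n$. Moreover, $R_Q$ is orthogonal to constants and to every square-integrable function of a single observation.*

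**Proof:** By (B.1), there is a complex ball of fixed radius about $\mathbf m_Q$ on which $\|I-S_a\|\le1-\lambda_*/2$. On this ball,

$$\|\Pi_a\|\le2/\lambda_*,\qquad \|\Pi_a-S_a^{-1}\|\le C(1-\lambda_*/2)^L\le Cn^{-2}.$$

Hence $F_1$ and $F_2$ are bounded there. They are also within $Cn^{-2}$ of the functions $F_1^\infty$ and $F_2^\infty$ obtained by using exact inverses.

For unit vectors $f_1,\dots,f_j$, apply Cauchy's estimate to $F(\mathbf m_Q+\sum_l\theta_lf_l)$ on the polydisc $|\theta_l|\le c/j$. Since $j^j\le3^jj!$, this gives

$$|D^jF(\mathbf m_Q)[f_1,\dots,f_j]|\le j!\,C^j\qquad(j\ge1).\tag{B.2}$$

The same estimate gives $\|D(F_1-F_1^\infty)(\mathbf m_Q)\|\le Cn^{-2}$.

Differentiating $\bar b'S_a^{-1}v_a$ shows that $DF_1^\infty(\mathbf m_Q)[W]=\tilde\psi$. Taking expectations gives $DF_1^\infty(\mathbf m_Q)[\mathbf m_Q]=F_1^\infty(\mathbf m_Q)$. Also, $F_2^\infty(\mathbf m_Q)=E(\tilde\psi^2|Q)$. Since $E(|W|^3|Q)\le C$, part (a) follows.

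For (b), the observations in $Q$ are conditionally independent and identically distributed. Substitute $W_i=\mathbf m_Q+(W_i-\mathbf m_Q)$ in $\hat F_Q$. By multilinearity,

$$\hat F_Q=\sum_{j=0}^{4L+1}\frac1{j!}\operatorname*{ave}_{i_1,\dots,i_j\ \text{distinct}}D^jF(\mathbf m_Q)[W_{i_1}-\mathbf m_Q,\dots,W_{i_j}-\mathbf m_Q].$$

This is the decomposition of Hoeffding (1948). Its terms are orthogonal, and those with $j\ge2$ are orthogonal to functions of one observation.

By (B.2), the $j$th term has variance at most $C^j/\binom{N_Q}{j}$. On $\mathcal E$ we have $L/N_Q\to0$ uniformly, so this is at most $j!(2C/N_Q)^j$, and successive bounds decrease by at least one half. The terms with $j\ge2$ therefore have total variance $O(N_Q^{-2})$. ∎

**Lemma B.3** *Let $F$ be as in Lemma B.2, and suppose that $V_Q=\operatorname{var}(\psi_F|Q)\ge c$ for every bin. Then the Kolmogorov distance between the law of $\sqrt n(\sum_QN_Q\hat F_Q/n-E\psi_F)$ and $N(0,\operatorname{var}\psi_F)$ is at most $C\rho_n$.*

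**Proof:** We use two classical inequalities (Petrov 1975, Chapter V).

- If a law has characteristic function $f$, then for every $T>0$ its Kolmogorov distance from $N(0,s^2)$ is at most $C\int_{-T}^T|f(\theta)-e^{-s^2\theta^2/2}|\,|\theta|^{-1}d\theta+C/(sT)$.
- Suppose independent centered variables have total variance one and third absolute moments summing to $L_3$. Then the characteristic function of their sum is within $16L_3|\theta|^3e^{-\theta^2/3}$ of $e^{-\theta^2/2}$ for $|\theta|\le1/(4L_3)$.

On $\mathcal E$, the statistic equals $X_0+\sum_Q(X_Q+R_Q)$, where

$$X_0=\frac1{\sqrt n}\sum_QN_Q\{E(\psi_F|Q)-E\psi_F\},\qquad X_Q=\frac1{\sqrt n}\sum_{i:x_i\in Q}\{\psi_{F,i}-E(\psi_F|Q)\}.$$

Condition on labels in $\mathcal E$. Then $X_0$ is fixed and the pairs $(X_Q,R_Q)$ are independent. Put $s_Q^2=N_QV_Q/n$ and $s^2=\sum_Qs_Q^2$. We have $c\le s^2\le C$ and $s_Q^2\le Ch^q$. Let $f_Q$ and $f_Q^*$ be the characteristic functions of $X_Q$ and $X_Q+R_Q$.

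*One bin.* Write $e^{\mathrm i\theta X_Q}$ as a product of $N_Q$ independent factors of modulus one. Each factor has the same variance $p\le\theta^2V_Q/n$, and its mean has squared modulus $1-p$. Expand the product by splitting each factor into its mean and a centered part. The terms with at least two centered parts have total squared norm

$$P\{\mathrm{Bin}(N_Q,p)\ge2\}\le(N_Qp)^2\le\theta^4s_Q^4.$$

The other terms are orthogonal to $R_Q$. Thus $|E(R_Qe^{\mathrm i\theta X_Q})|\le C\theta^2s_Q^2/\sqrt n$. Expanding $e^{\mathrm i\theta R_Q}$ gives

$$|f_Q^*-f_Q|\le C\Big(\frac{|\theta|^3s_Q^2}{\sqrt n}+\frac{\theta^2}n\Big)\le C\theta^2s_Q^2\Big(\frac{|\theta|}{\sqrt n}+\frac1{N_Q}\Big).\tag{B.3}$$

We also have the simpler bound $|f_Q^*-f_Q|\le|\theta|E|R_Q|\le C|\theta|/\sqrt n$.

Take $T=c_T\sqrt n$ with $c_T$ small, and let $|\theta|\le T$. Bounded third moments and $V_Q\ge c$ give $|f_Q|\le\exp(-\theta^2s_Q^2/3)$. Put $v_Q=\min(\theta^2s_Q^2,1)$, so that $|f_Q|\le1-v_Q/4$. The two bounds on the difference give $|f_Q^*-f_Q|\le v_Q/8$. Hence

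$$\max(|f_Q|,|f_Q^*|)\le e^{-v_Q/8}.$$

*All bins.* Since $s_Q^2\le Ch^q$, we have $\sum_Qv_Q\ge c\min(\theta^2,h^{-q})$. Telescoping the products and summing the first bound in (B.3) yields

$$\Big|\prod_Qf_Q^*-\prod_Qf_Q\Big|\le C\Big(\frac{|\theta|^3}{\sqrt n}+\frac{k\theta^2}n\Big)\exp\{-c\min(\theta^2,h^{-q})\}.$$

Divide by $|\theta|$ and integrate over $|\theta|\le T$. The result is $O(\rho_n)$, because $h^{-q}$ is at least a positive power of $n$.

The second classical inequality applies to $\prod_Qf_Q$, after normalization, with $L_3=O(n^{-1/2})$. The first then shows that the conditional law of $\sum_Q(X_Q+R_Q)$ is within $C\rho_n$ of $N(0,s^2)$.

*Removing the conditioning.* The distribution function of the statistic at $u$ is now $E\Phi\{(u-X_0)/s\}+O(\rho_n)$. The variable $s^2$ is an average of $n$ independent variables in $[c,C]$. Replacing it by $\bar s^2=Es^2$ therefore costs $O(n^{-1/2})$, uniformly in $u$.

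Finally, $X_0$ is a normalized sum of $n$ bounded, centered, independent variables. Replace these one at a time by normal variables of equal variance. Since $v\mapsto\Phi\{(u-v)/\bar s\}$ has a bounded third derivative, the total cost is $O(n^{-1/2})$. The result follows from $\bar s^2+\operatorname{var}X_0=\operatorname{var}\psi_F$. ∎

**Lemma B.4** *Let $\chi:\mathbb R\to[0,1]$ be measurable and put $\pi(s)=\int\chi(v)\phi(v-s)\,dv$. Fix $z\ge0$ and $\gamma=\Phi(-z)$. For real $A$ define*

$$\mathcal L=e^{z-1/2}\{\pi(A)-\gamma\}-\{\pi(1+A)-\Phi(1-z)\}.$$

*Then, with $C$ depending only on $z$,*

$$0\le\mathcal L\le C,\qquad |\pi(A)-\gamma|\le C\sqrt{\mathcal L},\qquad |\pi(0)-\pi(A)|\le|A|,$$

$$|\pi(0)-\pi(A)+\phi(z)A|\le C(\mathcal L+A^2).$$

**Proof:** Let $\chi_0(v)=\chi(A+v)-\mathbf 1(v>z)$. This is nonnegative for $v\le z$ and nonpositive for $v>z$. Since $\phi(v-1)=e^{v-1/2}\phi(v)$,

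$$\mathcal L=e^{z-1/2}\int|\chi_0(v)|\,|1-e^{v-z}|\,\phi(v)\,dv.$$

This proves $0\le\mathcal L\le C$. We claim that

$$\int|\chi_0(v)|(1+|v|)\phi(v)\,dv\le C\sqrt{\mathcal L}.\tag{B.4}$$

For any $\delta>0$, the region $|v-z|\le1$ contributes at most $C(\delta+\mathcal L/\delta)$, as is seen by splitting it at $|v-z|=\delta$. Minimize over $\delta$. On the remaining region, $|1-e^{v-z}|\ge1/2$, so the integral of $|\chi_0|\phi$ there is at most $C\mathcal L$. The Cauchy–Schwarz inequality and $|\chi_0|\le1$ complete the proof of (B.4).

Since $\pi(A)-\gamma=\int\chi_0\phi$, the second claim follows. The third follows from $\int|\phi'|\le1$.

For the last claim, write $\pi(0)=\int\chi(A+v)\phi(v+A)\,dv$. The function $\phi(v+A)-\phi(v)+Av\phi(v)$ has $L^1$ norm at most $A^2$. By (B.4),

$$\int\chi(A+v)\,v\phi(v)\,dv=\phi(z)+O(\sqrt{\mathcal L}).$$

Combine these facts with $|A|\sqrt{\mathcal L}\le A^2+\mathcal L$. ∎

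**Lemma B.5** *Consider the family in Step 1 of the proof of Theorem 2.2(ii).*

*(a) If $\delta_\mu=0$, then $E\operatorname{var}(A|O)\ge\delta_g^2\{\kappa_0-\delta_g^2(1+n/k)\}$.*

*(b) The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between the laws of $O$ under $\eta=1$ and $\eta=-1$ is at most $4\delta_\mu^2\delta_g^2(n+n^2/k)$.*

**Proof:** Put $n_Q=\sum_i\Lambda_Q(x_i)^2$. The bins are equally likely, so

$$\sum_QEn_Q=n\kappa_0,\qquad \sum_QEn_Q^2\le n+n^2/k.\tag{B.5}$$

Condition on the covariates, and put $\zeta_Q=\eta\xi_Q$. Given the signs, the treatments and the variables $g_*(x_i)+u_i$ in bin $Q$ are independent. Their densities can be written as

$$f\,(1+\xi_Q\bar\xi_Q)\qquad\text{and}\qquad f^\circ(1+\zeta_Q\bar\zeta_Q).$$

Here $f$ and $f^\circ$ are the averages of the densities over the two signs, and $\bar\xi_Q,\bar\zeta_Q\in[-1,1]$ are the corresponding posterior means.

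For any two densities $f_+$ and $f_-$,

$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2.$$

The right side is subadditive over independent observations. For one treatment it equals $2\{1-(1-\delta_\mu^2\Lambda_Q^2)^{1/2}\}\le2\delta_\mu^2\Lambda_Q^2$. For one Gaussian observation it equals $2\{1-\exp(-\delta_g^2\Lambda_Q^2/2)\}\le\delta_g^2\Lambda_Q^2$. Hence

$$\int\bar\xi_Q^2f\le2\delta_\mu^2n_Q,\qquad \int\bar\zeta_Q^2f^\circ\le\delta_g^2n_Q.\tag{B.6}$$

For (a), the $\zeta_Q$ are independent given $O$, with means $\bar\zeta_Q$ that do not depend on the treatments. Therefore

$$\operatorname{var}(A|O)=\frac{\delta_g^2}n\sum_Q\Big\{\sum_iD_i\Lambda_Q(x_i)\Big\}^2(1-\bar\zeta_Q^2).$$

Average over the independent signs $D_i$, and then use (B.6) and (B.5).

For (b), averaging over $\xi_Q$ gives the density $ff^\circ(1+\eta\bar\xi_Q\bar\zeta_Q)$ in bin $Q$. The squared Hellinger distance between its two versions is

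$$2\int\Big\{1-\sqrt{1-\bar\xi_Q^2\bar\zeta_Q^2}\Big\}ff^\circ\le2\int\bar\xi_Q^2f\int\bar\zeta_Q^2f^\circ\le4\delta_\mu^2\delta_g^2n_Q^2.$$

Sum over the conditionally independent bins, average over the covariates, and use (B.5). ∎
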